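# Tikhonov Regularization and Weight Decay Force Overfitting in Wide Long Short-Term Memory Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalties on weight norms are added to the objective of a Long Short-Term Memory (LSTM) network to prevent overfitting. In this paper, it is asked which network such a penalty selects when the input window is long. For the Tikhonov regularizer of Turkin, the selected network is almost insensitive to the recent inputs. If the window has length $T$, the width is $n$, and there are at most $\min(n,e^{cT})$ random binary examples, then no global minimizer learns even to copy the last input, whatever the regularization parameter is. Weight decay fails in the same way. In sufficiently wide networks, fitting $T^{o(1)}$ examples costs $(1+o(1))(\log T/T)^2$ whether the labels are structured or random, and the minimizers respond only to the first $o(T)$ inputs. If the recurrent weights are penalized $\kappa$ times more than the others, the number of examples needed for copying is $\exp(\Theta(T/\sqrt\kappa))$ up to powers of $T$. It is therefore polynomial exactly when $\kappa$ is at least of order $T^2/\log^2T$.

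## 1 Introduction

A many-to-one LSTM network [1, 2] reads a window $x(1),\dots,x(T)$ and returns one output. Following the connection between input noise and regularization [3, 4], Turkin [5] proposed a regularizer for it that is built from the norms of the weight matrices and does not depend on time. He gave two reasons: dropout may cause memory loss, and it is unclear whether weight decay should have one parameter or several. Which inputs a minimizer of either objective actually uses appears not to have been studied.

The existing theory does not settle this. The stability conditions of [6] need a forget gate bounded away from one. The generalization bounds of [7] grow with the width. The sample complexity lower bound of [8] is linear in $T$ and concerns a whole class of sigmoid networks rather than one target. In [9] it was found numerically that a hand-built LSTM for the language $a^nb^n$ is not an optimum of the regularized loss, while the behavior of the global optima was left open. For looped networks with weights of fixed precision, small norm does mean simplicity [10]. The weights considered here are real.

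The closest mechanism is due to Boix-Adsera [11]. In a deep ReLU residual network with untied weights, the outer weights can be shrunk and the scale recovered in the residual layers at a squared logarithmic cost. That work concerns the cost of representing a given function. The same exchange is used below, but in a recurrent network only the early inputs have time to be amplified. It then becomes cheaper to recognize a training example by its early inputs and look up its label than to read the last input.

In this paper, three results are proved.

- Every minimizer for the regularizer of [5] ignores the last $T/30$ inputs up to an exponentially small error, as long as the sample size is at most $\min(n,e^{cT})$ (Proposition 7).
- For weight decay, the asymptotic cost of interpolation is found with its constant. With $T^{\nu}$ examples, the minimizers ignore any final fraction of the window smaller than $(1+3\nu)^{-2}$ (Proposition 8).
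- For weight decay with two parameters, lower and upper bounds on the sample size determine the order of the ratio that is needed between them (Proposition 9).

The negative results hold for all values of the regularization parameter at once, so validation cannot help.

The paper is organized as follows. Section 2 defines the network and the regularizers. Section 3 bounds the output perturbation. Section 4 constructs cheap networks that memorize the sample. Section 5 gives a generalization bound that is independent of the width. Section 6 applies these estimates to the learning procedure, and Section 7 discusses their scope.

## 2 The Network and the Regularizers

The network has $n$ units, scalar inputs $x(t)\in[-1,1]$, and initial state $h(0)=s(0)=0$. For $u\in\{f,i,o,ci\}$, let
$$net^u(t)=W_{ux}x(t)+W_{uh}h(t-1)+b_u .$$
The gates $f,i,o$ are logistic functions $\sigma$ of their net inputs, $ci=\tanh(net^{ci})$, and
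$$s(t)=f(t)\odot s(t-1)+i(t)\odot ci(t),\qquad h(t)=o(t)\odot\tanh s(t).$$
The output is $y(x)=\sigma(z(x))$, where $z(x)=W_{hy}h(T)$. The stacked input and recurrent weights are denoted by $W_x\in\mathbb R^{4n}$ and $W_h\in\mathbb R^{4n\times n}$. A network whose biases may depend on $t$ is called *scheduled*; such networks are only a tool.

Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change from line to line, and $T$ is assumed to exceed an absolute constant.

Let $\beta=17/16$, $\chi=\exp(\beta\|W_{oh}\|-1)$, and $\gamma_v=\frac14\|W_{fv}\|+\beta(\|W_{iv}\|+\|W_{civ}\|)$ for $v\in\{x,h\}$. The regularizer of [5] is
$$R(\theta)=\frac{\|W_{hy}\|^2\rho_x^2}{1-\rho_h^2},$$
$$\rho_x=\sqrt2\,\gamma_x+2\chi\,(\beta\gamma_x\|W_{oh}\|+\|W_{ox}\|),\qquad \rho_h=\sqrt2\,\gamma_h(1+\beta\chi\|W_{oh}\|),$$
subject to $\rho_h<1$ and $\beta\|W_{oh}\|\le1$. Outside these constraints, $R=+\infty$. (The relaxation in [5] that replaces the constraints by hinge penalties is unbounded below as $\rho_h\downarrow1$.)

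The constraints give $\|W_{fh}\|+\|W_{ih}\|+\|W_{cih}\|\le2\sqrt2$ and $\|W_{oh}\|\le1$. Also $\rho_x\ge\frac13\sum_u\|W_{ux}\|$. Hence, whenever $R$ is finite,
$$\|W_h\|\le3,\qquad \|W_{hy}\|\,\|W_x\|\le3\sqrt R. \tag{1}$$

Weight decay with ratio $\kappa\ge1$ is
$$\Omega_\kappa(\theta)=\|W_x\|^2+\|W_{hy}\|^2+\kappa\|W_h\|_F^2 .$$
Neither penalty involves the biases.

The sample $x^1,\dots,x^N$ is drawn independently and uniformly from $\{-1,1\}^T$. A *labeling* is any list of labels $\sigma(z^a)$ with $|z^a|\le1$. The objective is $L=\mathrm{MSE}+\lambda\Omega$, where MSE is the mean squared training error, $\lambda>0$, and $\Omega$ is $R$ or $\Omega_\kappa$. If the labels come from a target $F$, the test error is $\mathrm{Err}(\theta)=\mathbb E(y(x)-F(x))^2$.

Since the infimum of $L$ may not be attained, a *minimizer* means any network of width $n$ with $L\le(1+1/T)\inf L$. Minimizers exist whenever the labels are not all equal, because Proposition 1 below makes the infimum positive. Units with zero weights can be added for free. So if $\theta_0$ interpolates the labels with at most $n$ units, then for every $\lambda>0$ every minimizer satisfies
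$$\Omega(\theta)\le(1+1/T)\,\Omega(\theta_0),\qquad \mathrm{MSE}(\theta)\le2\lambda\,\Omega(\theta_0). \tag{2}$$

## 3 The LSTM unit output perturbation

The perturbation bound of [5] assumes $|s(t)|<1$, whereas the memory can grow linearly in $t$. The bounds needed here are therefore derived directly.

A dot denotes the derivative along the segment from the unperturbed to the perturbed data, and $a(t)\in\mathbb R^{4n}$ is the derivative of the stacked net inputs. It suffices to bound $\dot h$ uniformly along the segment. For one unit, write $s_t=s(t)$ and $g=ci(t)$. Then
$$\begin{aligned}\dot s_t&=f\dot s_{t-1}+(1-f)fs_{t-1}a_f+i(1-i)g\,a_i+i(1-g^2)a_{ci},\\ \dot h_t&=o\tanh'(s_t)\dot s_t+o(1-o)\tanh(s_t)a_o .\end{aligned} \tag{3}$$

### 3.1 The upper bound for the recent inputs

**Proposition 1.** *If $\|W_h\|\le3$ and $x,\hat x$ differ only in the last $D$ positions, then*
$$|z(\hat x)-z(x)|\le21^D\|W_{hy}\|\,\|W_x\|.$$

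*Proof.* Let $q_t=\dot s_t/(1+|s_t|)$ componentwise. Since $f|s_{t-1}|\le1+|s_t|$ and $(1+|s|)\tanh'(s)\le2$, equation (3) gives
$$\|q_t\|\le2\|q_{t-1}\|+2\|a(t)\|,\qquad \|\dot h_t\|\le2\|q_t\|+\|a(t)\|.$$
Moreover, $\|a(t)\|\le3\|\dot h_{t-1}\|+2\|W_x\|$. Thus $U_t=\|q_t\|+\|\dot h_t\|$ satisfies $U_t\le21U_{t-1}+14\|W_x\|$. As $U_{T-D}=0$, it follows that $U_T\le21^D\|W_x\|$. ∎

### 3.2 The upper bound for small recurrent weights

**Proposition 2.** *Let a scheduled network have $\|W_h\|_F\le\epsilon\le1$. Add vectors $e(t)\in\mathbb R^{4n}$ to its net inputs, where $e(t)=0$ for $t\le T-D$, and put $\|e\|_*^2=\sum_k\max_te_k(t)^2$. Then for all $t\le T$,*
$$\|\hat h(t)-h(t)\|\le CT\|e\|_*\exp\bigl(\epsilon\sqrt{DT}+2\epsilon^2T\bigr).$$

*Proof.* Fix $\tau\ge1$ and let $\ell(s)=\sqrt{\tau^2+s^2}$. For one unit, let $d_t=(1-f)|s_{t-1}|$. Since $|s_t|\le|s_{t-1}|-d_t+1$, one has $\sum_td_t\le T$. The main step is the inequality
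$$\frac{\dot s_t^2}{\ell(s_t)}\le\Bigl(1+\frac1\tau\Bigr)\Bigl(\frac{\dot s_{t-1}^2}{\ell(s_{t-1})}+d_ta_f^2+a_i^2+a_{ci}^2\Bigr). \tag{4}$$

First, let $p=fs_{t-1}$, so that $\dot p=f\dot s_{t-1}+(1-f)pa_f$. Convexity of the square and the bound $\ell(p)\ge\max(f\ell(s_{t-1}),|p|)$ give
$$\dot p^2/\ell(p)\le\dot s_{t-1}^2/\ell(s_{t-1})+d_ta_f^2 .$$

Second, $s_t=p+v$ with $v=ig$. Put $\xi=i^2(1-i)^2g^2+i^2(1-g^2)^2$. By the Cauchy inequality,
$$\dot s_t^2\le(\ell(p)+\xi)\bigl(\dot p^2/\ell(p)+a_i^2+a_{ci}^2\bigr).$$
The quantity $\xi+v^2$ is convex in $g^2$. At $g^2=0$ it equals $i^2$, and at $g^2=1$ it equals $i^2(1+(1-i)^2)\le i^2(2-i)^2$. Hence $\xi+v^2\le1$. Since $\ell''\le1$,
$$\ell(p)+\xi\le\ell(s_t)+|v\,\ell'(s_t)|+\tfrac12v^2+\xi\le\ell(s_t)+1+\tfrac12\ell'(s_t)^2 .$$
With $\zeta=\tau/\ell(s_t)\in(0,1]$, one has $\ell'(s_t)^2=1-\zeta^2$. Therefore
$$\frac{\ell(p)+\xi}{\ell(s_t)}\le1+\frac{\zeta(3-\zeta^2)}{2\tau}\le1+\frac1\tau ,$$
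which proves (4).

It remains to sum over the units. Assume $e\ne0$, let $w_k$ be the $k$th row of $W_h$, and define
$$V_0=T^2\|e\|_*^2,\qquad r_k^2=\|w_k\|^2+\max_te_k(t)^2/V_0,\qquad r^2=\sum_kr_k^2\le\epsilon^2+T^{-2},$$
$$H_t^2=V_0+\|\dot h(t)\|^2,\qquad V_t=V_0+\tau\sum_j\frac{\dot s_j(t)^2}{\ell(s_j(t))},\qquad \bar V_t=\max_{t'\le t}V_{t'} .$$
The Cauchy inequality gives $|a_k(t)|\le r_kH_{t-1}$. Since $\tanh'(s)^2\le\tau/\ell(s)$, equation (3) gives $H_t\le\sqrt{V_t}+rH_{t-1}/4$. By induction, $H_t^2\le\omega^2\bar V_t$, where $\omega=(1-r/4)^{-1}<1.6$.

Let $c_k(t)$ be the corresponding $d_t$ if $k$ is a forget gate row, and $1$ otherwise. Then $\sum_tc_k(t)\le T$, and (4) yields
$$\bar V_t\le\Bigl(1+\frac1\tau\Bigr)\Bigl(1+\tau\omega^2\sum_kc_k(t)r_k^2\Bigr)\bar V_{t-1}.$$
As $\bar V_{T-D}=V_0$, it follows that $\bar V_T\le V_0\exp(D/\tau+\tau\omega^2r^2T)$. Choose $\tau=1+\sqrt{D/T}/(\omega r)$. Since $\omega=1+\omega r/4$, half of the exponent is at most
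$$\omega r\sqrt{DT}+\tfrac12\omega^2r^2T\le r\sqrt{DT}+2r^2T\le\epsilon\sqrt{DT}+2\epsilon^2T+3 ,$$
which proves the proposition. ∎

In particular, suppose that $\Omega_1\le1$ and that $x,\hat x$ differ only in the last $D$ positions. Taking $e(t)=W_x(\hat x(t)-x(t))$ gives
$$|z(\hat x)-z(x)|\le CT\,\Omega_1\exp\bigl(\sqrt{\Omega_1DT}+2\Omega_1T\bigr). \tag{5}$$

## 4 The cost of memorization

### 4.1 The dense layer

Both constructions assign to the examples real codes that are at least $\Delta$ apart. Order the examples by their codes, and put a threshold $\vartheta_j$ at distance $\Delta/2$ below the $j$th code. Comparing codes with thresholds gives the matrix $S$ with $S_{aj}=1$ for $a\ge j$ and $S_{aj}=-1$ otherwise.

The system $Sv=(z^a)$ is solved by $v_1=(z^1+z^N)/2$ and $v_a=(z^a-z^{a-1})/2$ for $a\ge2$, so $\|S^{-1}\|\le1$. Consequently,
$$\max_{a,j}|H_{aj}-S_{aj}|\le\frac1{2N}\quad\Longrightarrow\quad Hv=(z^a)\text{ has a solution with }\|v\|\le2\sqrt N. \tag{6}$$

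### 4.2 The upper bound of the Tikhonov regularizer

**Proposition 3.** *Let $N\le e^{cT}$. With probability at least $1-e^{-cT}$, every labeling is interpolated by a network with $N$ units, diagonal recurrent matrices, biases of size at most $\log9$, and $R\le1.3^{-T}$.*

*Proof.* Let $\mu=1.305$, $k=\lfloor T/2\rfloor$, $m=\lfloor c_0T\rfloor$ and $\Delta=\mu^{-3m}/4$, where $c_0$ is a small constant. Assume $N\le2^{m/3}$. Define the code
$$u(x)=Z^{-1}\sum_{t\le k}\mu^{-t}x(t),\qquad Z=\sum_{t\le k}\mu^{-t}\in[1,4].$$
Since $\mu^3>2$, the $2^m$ values of $\sum_{j\le m}\mu^{-3j}x(3j)$ are at least $2\mu^{-3m}$ apart. Conditioning on all other signs shows that two sample codes are closer than $\Delta$ with probability at most $2^{-m}$. Thus all codes are $\Delta$-separated with probability at least $1-2^{-m/3}$.

Make the three gates constant and equal to $0.9$. Put $\delta=\Delta\mu^{-k}$, $W_{cih}=I/2$, $W_{cix}=\delta\mathbf 1$, and $(b_{ci})_j=-\delta\vartheta_j$. Unit $j$ then evolves by
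$$s\mapsto\Phi(s,e)=0.9s+0.9\tanh(0.45\tanh s+e),\qquad e=\delta(x(t)-\vartheta_j),\quad |e|\le3\delta .$$
One has $|\Phi(s,e)|\le\mu|s|+|e|$ and $\Phi(s,e)=\mu s+0.9e+O((|s|+|e|)^3)$. Hence $|s_j(t)|\le C\delta\mu^t$, and summing the remainders gives
$$s_j(k)=0.9\,\Delta Z\,(u(x)-\vartheta_j)+O(\Delta^3).$$
On example $a$, this implies $S_{aj}s_j(k)\ge\Delta^2/4$.

By symmetry, it suffices to follow a positive state. The map $\Phi_0=\Phi(\cdot,0)$ is increasing and strictly concave on $[0,\infty)$, with $\Phi_0'(0)>1$ and $\Phi_0(s)\le0.9s+0.9$. It therefore has a unique positive fixed point $s^*$, and $\Phi_0'(s^*)<1$. Fix $s_1\in(0,s^*)$ with $\Phi_0'(s_1)<1$. By concavity, $\Phi_0(s)\ge(1+2\eta)s$ on $[0,s_1]$ for an absolute constant $\eta>0$.

Since $|\Phi-\Phi_0|\le3\delta\le\eta\Delta^2/4$, one has $\Phi(s,e)\ge(1+\eta)\min(s,s_1)$ for $s\ge\Delta^2/4$. The state thus enters $[s_1,9]$ within $Cm$ steps and stays there. On this interval $\Phi_0$ is a contraction, so after $Cm$ further steps $|s-s^*|\le2^{-m}+C\delta\le C2^{-m}$. These steps fit in the window if $c_0$ is small.

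The final hidden states, divided by $0.9\tanh s^*$, satisfy the hypothesis of (6). This gives an interpolating dense layer with $\|W_{hy}\|\le C\sqrt N$. Finally, $\rho_h=17\sqrt2/32<0.76$ and $\rho_x=\sqrt2\beta\delta\sqrt N$. Since $N\Delta\le2^{-2m/3}$,
$$R\le CN^2\Delta^2\mu^{-2k}\le1.3^{-T}. \qquad ∎$$

### 4.3 The upper bound of the weight decay

A known way to lower a norm is to copy units (see, for instance, [12]). Replace unit $j$ by $k_j$ copies and divide its outgoing weights by $k_j$. The output does not change, and the contributions to the squared Frobenius norms become:

- $w^2k_l/k_j$ for a weight $w$ from unit $j$ to unit $l$, including $j=l$;
- $w^2k_j$ for an input weight of unit $j$;
- $w^2/k_j$ for its output weight.

**Proposition 4.** *Let a scheduled network have $n$ units and biases bounded by $B\ge1$. There is an ordinary network with at most $(nBT)^C$ units that has the same output, the same $\|W_x\|$ and $\|W_{hy}\|$, and a value of $\|W_h\|_F^2$ larger by at most $T^{-2}$.*

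*Proof.* Add one unit with constant gates $f=1-1/T$, $i\cdot ci=1/T$ and $o=1/2$. Its output $q(t)$ increases by at least $c/T$ at each step of the window.

Add $T$ more units with $f=i\cdot ci=1/2$ and output gates $\sigma(T^2(q(t-1)-q_k))$. Here $q_1=-1$, and $q_k$ is the midpoint of $q(k-2)$ and $q(k-1)$ for $k\ge2$. The $k$th gate is within $1/(4T)$ of $\mathbf 1[t\ge k]$.

The triangular matrix of ones has an inverse of norm at most $2$, and the memories of these units equal $1-2^{-t}$. Their output vectors $p(1),\dots,p(T)$ therefore form a matrix whose inverse has norm at most $C$. So there is a matrix $U$ with $\|U\|_F\le(nBT)^C$ and $Up(t)=b(t+1)-b(1)$ for $1\le t<T$. Since $p(0)=0$, the weights $U$ and the constant biases $b(1)$ reproduce the schedule exactly.

Copy the $T$ units until $U$ contributes at most $T^{-2}/2$. Then copy the first unit until its outgoing weights do the same. Polynomially many copies suffice. ∎

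**Proposition 5.** *Let $N\le e^{cT}$. With probability at least $1-2^{-\sqrt{\log T}}$, every labeling is interpolated by a network with at most $(NT)^C$ units and*
$$\|W_x\|,\ \|W_{hy}\|\le\frac CT,\qquad \|W_h\|_F\le\frac{C\log(NT)}T .$$
*If $\log N=o(T)$, the last bound improves to $(1+o(1))\log(N^3T)/T$.*

*Proof.* Put
$$m=\bigl\lceil2\log_2N+\sqrt{\log T}\bigr\rceil,\qquad P=\max\bigl(m,\lceil T/\log T\rceil\bigr),\qquad K=T-3P-m,$$
and define $\epsilon$ and $\delta$ by
$$(1+\epsilon)^K=N2^mmT(T/P)^2,\qquad \delta=\frac1{4P(1+\epsilon)^K}.$$
For small $c$, one has $K\ge T/2$ and $\epsilon\le1$. The codes $u(x)=\sum_{r\le m}2^{-r}x(P+r)$ are distinct except with probability $N^22^{-m}\le2^{-\sqrt{\log T}}$. Distinct codes differ by at least $2^{-m}$.

*The amplifier.* Consider first a scheduled network in which infinite biases are allowed, so that saturated units can count as in [13]. Its first unit has $o=1$, an input weight $\delta$ on the forget gate, and a self-connection $\epsilon$ on $ci$. It passes through five phases.

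1. For $P$ steps, $f=i=ci=1$. The memory reaches $P$.

2. For $m$ steps, $i=0$ and $f=\sigma(b_r+\delta x(P+r))$. The function
$$b\mapsto\tfrac12\log\frac{\sigma(b+\delta)}{\sigma(b-\delta)}=\tfrac12\int_{b-\delta}^{b+\delta}\sigma(-v)\,dv$$
decreases from $\delta/2$ to $0$ on $[0,\infty)$. Choose $b_r$ so that it equals $2^{-r}\delta$; then $b_r=r\log2+O(1)$. On binary inputs, $f=A_r\exp(\delta2^{-r}x(P+r))$ with $c2^{-r}\le-\log A_r\le C2^{-r}$. The memory becomes $PAe^{\delta u}$, where $A=\prod_rA_r\in[c,1-c]$.

3. For $P$ steps, $f=1$, $i=A$ and $ci=-1$. The memory becomes $PA(e^{\delta u}-1)$. Its size is at most $\frac12(1+\epsilon)^{-K}$, and its values on the examples are $c2^{-m}(1+\epsilon)^{-K}$-separated.

4. For $K$ steps, $f=i=1$ and $s\mapsto\Psi(s)=s+\tanh(\epsilon\tanh s)$. Any orbit with $|s_0|\le\frac12(1+\epsilon)^{-K}$ satisfies $|s_k|\le\frac12(1+\epsilon)^{k-K}$. Also
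$$\Psi'(s_k)\ge(1+\epsilon)(1-2\epsilon s_k^2),\qquad \sum_{k<K}2\epsilon s_k^2\le\tfrac14 .$$
The $K$th iterate thus has derivative at least $\frac34(1+\epsilon)^K$ on this interval. The resulting outputs $h=\tanh s$ are $\Delta$-separated with $\Delta=c2^{-m}$.

5. For the last $P$ steps, $f=1$ and $i=0$, so $h$ is held constant.

*The comparators.* Choose thresholds $\vartheta_j$ for these values of $h$. Add $N$ units with $f=o=1$, whose input gates are $0$ before phase 5 and $1$ during it. Let their $ci$ be $\tanh(w(h-\vartheta_j))$, with $w=6m/(P\Delta)$. On example $a$,
$$S_{aj}s_j(T)\ge P\tanh(3m/P)\ge m\tanh3 .$$
So $h_j(T)$ is within $2e^{-2m\tanh3}\le1/(4N)$ of $S_{aj}$.

*Finite biases.* All weights and finite parts of the net inputs are bounded by $Q=(NT)^C$. On the region $|s_j|\le T$, $|h_j|\le1$, one step is $CTQ$-Lipschitz in the maximum norm. Replacing the infinite biases by $\pm B$ changes one step by at most $CTe^{Q-B}$, and the final state by at most $(CTQ)^{T+1}e^{Q-B}$. This is below $1/(4N)$ for some $B$ polynomial in $NT$. Now (6) provides an exactly interpolating dense layer.

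*The norms.* Take $NT^2$ copies of each comparator and $\lceil N^2T^4w^2\rceil$ copies of the amplifier, and apply Proposition 4. The width is at most $(NT)^C$, and
$$\|W_{hy}\|\le2/T,\qquad \|W_x\|\le2NT^2w\delta\le C/T,\qquad \|W_h\|_F^2\le\epsilon^2+2T^{-2}.$$
Both bounds on $\|W_h\|_F$ follow from $K\log(1+\epsilon)=\log(N^3T)+O(\sqrt{\log T}+\log m)$, since $K=(1-o(1))T$ when $\log N=o(T)$. ∎

## 5 The generalization error

Proposition 5 shows that recurrent weights of norm $\epsilon$ can memorize a number of examples exponential in $\epsilon T$. The converse is proved with a form of Maurey's sampling argument [14] and two standard facts.

- A binary function class with $p$ real parameters, computed by at most $q$ arithmetic operations, exponentiations and comparisons, has VC dimension at most $Cp^2q^2$ (Karpinski and Macintyre; see [15, Theorem 8.14]).
- A $[0,1]$-valued class of pseudo-dimension $d$ has Rademacher complexity at most $C\sqrt{d/N}$ on any $N$ points. This follows from Haussler's packing bound [16] and Dudley's entropy integral.

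**Proposition 6.** *Let $B\ge1$, $\epsilon\ge0$ and $0<\eta<1$, and let the labels come from a fixed target. If $N\ge(BTe^{\epsilon T}/\eta)^C$, then*
$$\mathbb E\sup_\theta|\mathrm{Err}(\theta)-\mathrm{MSE}(\theta)|\le\eta,$$
*where the supremum is over networks of all widths with $\|W_x\|,\|W_{hy}\|\le B$ and $\|W_h\|_F\le\epsilon$.*

*Proof.* The expected $\ell_1$ distance between the empirical and the uniform distribution is at most $\sqrt{2^T/N}$. This settles the case $\epsilon>1/3$.

Let $\epsilon\le1/3$, and fix the sample and a network. Let $\tilde h(t)$ be the hidden state on input $x$ minus the hidden state on the zero input. By Proposition 2, $\|\tilde h(t)\|\le G:=CBTe^{3\epsilon T}$.

Let $\pi_j$ be the sum of the squares of all weights leaving unit $j$, including its output weight. Then $\sum_j\pi_j\le2B^2$. Discard the units with $\pi_j=0$. For $M\ge1$, put $k_j=\lceil1/(M\pi_j)\rceil$. Independently, let $n_j=k_j$ with probability $1/k_j$, and $n_j=0$ otherwise. Then $\mathbb En_j=1$ and $\operatorname{Var}n_j\le1/(M\pi_j)$.

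Build a scheduled network with $n_j$ copies of unit $j$, each keeping its input and output weights. A copy of $l$ receives the weight $(W_{uh})_{lj}$ from every copy of $j\ne l$, and the weight $(W_{uh})_{ll}$ from itself only. Choose the schedule so that, on the zero input, each copy has the net inputs of its original. Add an output bias so that $z'(0)=z(0)$. Then
$$\mathbb E\|W_h'\|_F^2\le\epsilon^2,\qquad \mathbb E\|W'_{hy}\|^2\le B^2,\qquad \mathbb E\,\#\{j:n_j>0\}\le2B^2M .$$

On input $x$, the copies follow their originals exactly if the net inputs of each copy of $l$ are perturbed by
$$e_{u,l}(t)=\sum_{j\ne l}(1-n_j)(W_{uh})_{lj}\tilde h_j(t-1).$$
The remaining error in the dense layer is $e_y=\sum_j(1-n_j)(W_{hy})_j\tilde h_j(T)$. Since $n_l$ is independent of $e_{u,l}$,
$$\mathbb E\|e\|_*^2\le\sum_{t,u,l}\mathbb E\bigl[n_l\,e_{u,l}(t)^2\bigr]\le TG^2/M,\qquad \mathbb Ee_y^2\le G^2/M .$$

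Average the last two quantities over the sample. By Markov's inequality, there is an outcome in which all five quantities are at most nine times their stated bounds. For this outcome, Proposition 2 applies with $3\epsilon$ and gives
$$\Bigl(\frac1N\sum_a|z'(x^a)-z(x^a)|^2\Bigr)^{1/2}\le\frac{CBT^{3/2}e^{9\epsilon T}G}{\sqrt M}\le\frac\eta{16}$$
for a suitable $M=(BTe^{\epsilon T}/\eta)^{O(1)}$.

The copies of one unit have identical states and can be merged. Thus $\sigma(z')$ belongs to the class of scheduled networks with an output bias and at most $18B^2M$ units. This class does not depend on the sample, and by the first fact its pseudo-dimension is $d\le(BMT)^C$. By the second fact, the original class has Rademacher complexity at most $\eta/16+C\sqrt{d/N}$. Symmetrization and contraction for the $2$-Lipschitz squared loss bound the expected supremum by eight times this quantity, which proves the proposition. ∎

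## 6 The Learning Procedure

The following observation turns insensitivity into test error. Suppose that changing the last $D$ inputs changes $z$ by at most $\eta$. Then $y$ is within $\eta$ of a function of the earlier inputs. If $F$ depends only on the last $D$ inputs, that function is independent of $F$, so
$$\sqrt{\mathrm{Err}}\ge\sqrt{\operatorname{Var}F}-\eta. \tag{7}$$
Here $\operatorname{Var}F$ is the error of the best constant prediction.

The simplest such target is *copying*, $F(x)=\sigma(x(T))$. It is computed exactly by two units without recurrent weights. Take $f=i\cdot ci=1/2$, output gates $\sigma(\pm x(t))$, and $W_{hy}=(v,-v)$ with $1/v=\tanh(1/2)\tanh(1-2^{-T})$. For this network, both $R$ and $\Omega_\kappa$ are at most $50$.

### 6.1 The Tikhonov regularizer

**Proposition 7.** *Let $N\le\min(n,e^{cT})$. With probability at least $1-e^{-cT}$, the following holds for every labeling, every $\lambda>0$, and every minimizer of $\mathrm{MSE}+\lambda R$. If $x,\hat x\in[-1,1]^T$ differ only in the last $T/30$ positions, then*
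$$|z(\hat x)-z(x)|\le e^{-T/40}.$$
*In particular, for any target that depends only on these positions,*
$$\mathrm{MSE}\le2\lambda\cdot1.3^{-T},\qquad \sqrt{\mathrm{Err}}\ge\sqrt{\operatorname{Var}F}-e^{-T/40}.$$

*Proof.* By (2) and Proposition 3, $R(\theta)\le2\cdot1.3^{-T}$. By (1) and Proposition 1, the change of $z$ is at most $3\sqrt2\cdot21^{T/30}\,1.3^{-T/2}\le5e^{-0.029T}\le e^{-T/40}$. The remaining claims are (2) and (7). ∎

### 6.2 Weight decay with one parameter

**Proposition 8.** *Fix $\nu\ge0$. Let $T\to\infty$, $N\le T^{\nu+o(1)}$ and $n\ge(NT)^C$. With probability tending to one, the following statements hold uniformly over the labelings.*

*(a) Fix $0<\phi<(1+3\nu)^{-2}$. For every $\lambda>0$ and every minimizer of $\mathrm{MSE}+\lambda\Omega_1$, changing the last $\phi T$ inputs changes $z$ by at most*
$$T^{-1+(1+3\nu)\sqrt\phi+o(1)}=o(1).$$

*(b) If $\nu=0$ and two labels differ by at least a fixed positive constant, then the infimum of $\Omega_1$ over the interpolating networks is*
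$$(1+o(1))\Bigl(\frac{\log T}T\Bigr)^2 .$$

*Proof.* Proposition 5 gives an interpolating network with $\sqrt{\Omega_1}\le(1+3\nu+o(1))\log T/T$. By (2), every minimizer satisfies the same bound. Substituting it into (5) proves (a).

The same network gives the upper bound in (b). Conversely, suppose that $\sqrt{\Omega_1}\le b\log T/T$ for a fixed $b<1$. By (5) with $D=T$, any two outputs differ by at most $T^{b-1+o(1)}$, so the network does not interpolate. ∎

### 6.3 Weight decay with two parameters

**Proposition 9.** *Consider the copying target and the objective $\mathrm{MSE}+\lambda\Omega_\kappa$, where $\kappa\ge1$ may depend on $T$.*

*(a) Let $N\le T^{-1}e^{cT/\sqrt\kappa}$ and $n\ge(NT)^C$. With probability at least $1-2^{-\sqrt{\log T}}$, every minimizer for every $\lambda>0$ has $\mathrm{Err}\ge0.99\operatorname{Var}F$.*

*(b) Let $0<\eta<1$, $N\ge(Te^{T/\sqrt\kappa}/\eta)^C$ and $0<\lambda\le\eta/200$. With probability at least $1-\eta$, every minimizer of every width $n\ge2$ has $\mathrm{Err}\le\eta$.*

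*Proof.* (a) By (2) and Proposition 5, every minimizer has
$$\Omega_\kappa\le C\kappa\log^2(NT)/T^2\le Cc^2 .$$
For small $c$, this gives $\|W_h\|\le3$ and $\|W_{hy}\|\|W_x\|\le Cc^2$. Proposition 1 with $D=1$ and inequality (7) prove the claim, since $\operatorname{Var}F$ is a positive absolute constant.

(b) Apply (2) to the two-unit network. Every minimizer has $\Omega_\kappa\le100$ and $\mathrm{MSE}\le100\lambda\le\eta/2$. Apply Proposition 6 with $B=10$, $\epsilon=10/\sqrt\kappa$ and accuracy $\eta^2/2$. By Markov's inequality, with probability at least $1-\eta$ all these networks have $\mathrm{Err}\le\mathrm{MSE}+\eta/2$. ∎

Thus, at a fixed small error, polynomially many examples suffice at all widths if $\kappa\ge cT^2/\log^2T$, and they do not suffice if $\kappa=o(T^2/\log^2T)$. This answers, for wide networks, the question in [5] about the number of weight decay parameters. One is not enough, and for copying two are enough provided that their ratio grows almost quadratically with the window.

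## 7 Conclusion

In this paper, it is shown that the Tikhonov regularizer of [5] and ordinary weight decay make the early inputs of a wide LSTM network much cheaper to use than the recent ones. Their minimizers overfit on a task that two units solve exactly, and no value of the regularization parameter prevents this. For weight decay, the failure is removed by a recurrent penalty that grows with the window, and the required growth is determined up to a constant factor.

The results concern global minimizers in exact arithmetic with unpenalized biases. They do not show that gradient descent reaches these minimizers, and they do not apply to training with injected noise itself. The Tikhonov result needs only one unit per example, whereas the weight decay results need a larger polynomial width, which has not been optimized.
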